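\documentclass[12pt, letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dist}{\mathrm{dist}}

\title[Reconstruction of Large Mixtures]{Polynomial-Time Reconstruction of Large Phylogenetic Mixtures with Perturbed Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Identifiability theorems for phylogenetic mixtures concern exact distributions. We ask when the trees in a mixture can be computed from an alignment of polynomial length. Consider a mixture on a large number $n$ of taxa whose classes evolve on arbitrary binary trees and have weights at least $n^{-k}$, for a fixed $k$. Assume that the root probabilities, and the entries and determinants of the transition matrices, are bounded away from zero. We prove that, after a random perturbation of size $\rho$ of the pendant edges, the number of classes, all the trees, and the numerical parameters to accuracy $\epsilon$ can be recovered with high probability, using time and sites polynomial in $n$, $1/\rho$ and $1/\epsilon$. The trees need not share a split, and the classes need not be statistically separated. The result applies to the Jukes-Cantor, Kimura, strand symmetric and general Markov models.
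\end{abstract}

\maketitle

\section{Introduction}

A phylogenetic mixture describes an alignment in which each site belongs to one of $r$ hidden classes, and each class has its own tree and transition matrices. Such models account for sites that evolve at different rates and for genes that have different histories. Before a mixture is used for inference, one wants to know that its distribution determines its parameters. This can fail \cite{MatsenSteel}, so the usual goal is to prove it for generic parameters.

For group-based models, generic identifiability of the trees has been established for two classes \cite{APRS,HS} and, under the Jukes-Cantor model, for three \cite{LS}. Rhodes and Sullivant \cite{RS} treat very many classes under the general Markov model (GMM), provided that the trees have a deep substructure in common. Kagy and Sullivant \cite{KS} reduce that argument to a few properties of the substitution model, among them two rank properties and a No Shuffling Property. They verify these for the Jukes-Cantor (JC), Kimura (K2P, K3P) and strand symmetric (SSM) models. Their trees are required to share a tripartition of the leaves, which allows Kruskal's theorem \cite{Kruskal} to be applied.

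The question behind these results is whether the trees of a large mixture can be recovered from data. Identifiability alone bounds neither the length of the alignment nor the cost of the computation. For a single nonsingular tree, both are polynomial in the number $n$ of taxa \cite{ESSW,MR06}. For mixtures, Mossel and Roch \cite{MR12} give a polynomial algorithm when the number of classes is fixed, the classes share a known reversible rate matrix, and the trees are labeled independently at random. Their method sorts the sites into classes, so it needs classes that are far apart. They identify mixtures of similar phylogenies as an important open problem \cite[Remark 2.3]{MR12}, and treat rate variation on one tree in \cite{MR13}. Related algorithms are known for fully observed graphical models whose union graph has small separators \cite{AHHK}, and for polynomially many randomly perturbed classes in models with conditionally independent views \cite{BCMV}. A mixture of arbitrary phylogenetic trees need not have either structure.

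We prove that mixtures of polynomially many classes on arbitrary binary trees can be reconstructed in polynomial time. We assume that $n$ is large, that the weights are at least $n^{-k}$, and that the parameters stay away from the boundary and from singular matrices. Genericity is made quantitative as in smoothed analysis \cite{ST}: the pendant edges are lengthened by small random amounts. These amounts may be any inverse polynomial in $n$. The trees may be equal, similar or unrelated, and the classes may be so close that a site carries almost no information about its class.

The proof replaces the common tripartition by an asymmetry. In any tree, the flattening between a small set of leaves and the low degree polynomials in all the other leaves has low rank. We can therefore isolate one class in two ways: by a polynomial of low degree in many leaves, or by a polynomial of higher degree in a few well chosen leaves. Polynomials of the second kind are found by linear programming, and those of the first kind certify that the solutions are correct. A similar asymmetry underlies the affine projections of partial derivatives of Garg, Kayal and Saha \cite{GKS}.

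The paper is organized as follows. Section \ref{sec:statements} states the results. Sections \ref{sec:trees} and \ref{sec:flat} collect facts about a single tree. Section \ref{sec:general} follows the plan of \cite{KS} and proves a general reconstruction theorem from two properties, which are quantitative counterparts of their rank and No Shuffling properties. These are verified in Sections \ref{sec:isolation} and \ref{sec:noshuffle}. Section \ref{sec:frame} finds the small sets of leaves and completes the proofs.

\section{Key Definitions and Statement of Main Results}\label{sec:statements}

All trees are binary, have leaf set $[n]$, and are rooted at an internal vertex. The number of states is $\kappa\ge2$. A Markov model on a tree consists of a root distribution and a stochastic matrix on each edge. It assigns a random state $X_v\in[\kappa]$ to each vertex $v$.

\begin{definition}
A Markov model on a tree is \emph{$\beta$-regular} if all root probabilities are at least $\beta$, and every transition matrix $M$ has entries at least $\beta$ and $|\det M|\ge\beta$. A mixture $P=\sum_{i=1}^r\pi_iP_i$ is $\beta$-regular if each $P_i$ is the leaf distribution of a $\beta$-regular model on a tree $T_i$. \emph{Sites} are independent samples from $P$.
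\end{definition}

Let $J$ be the $\kappa\times\kappa$ matrix with all entries $1/\kappa$, and let
\[
\Theta(t)=tI+(1-t)J
\]
be the Jukes-Cantor matrix with eigenvalue $t$.

\begin{definition}
The \emph{$\rho$-perturbation} of a mixture is obtained as follows. For each class $i$ and leaf $a$, independently draw $t_{i,a}$ uniformly from $[1-\rho,1]$. Replace the matrix $M$ on the edge of $T_i$ leading to $a$ by $M\Theta(t_{i,a})$.
\end{definition}

The perturbation changes no tree, weight or internal edge. Since $M\Theta(t)=tM+(1-t)J$, it preserves each of the models JC, K2P, K3P, SSM and GMM.

\begin{definition}
An \emph{$\epsilon$-reconstruction} of a mixture consists of the number $r$, the unrooted trees $T_1,\dots,T_r$, and estimates with entrywise error at most $\epsilon$ of the weights, the distributions at all vertices, and the transition matrices on all edges. It is understood up to permuting the classes and relabeling the states at internal vertices.
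\end{definition}

\begin{theorem}\label{thm:main}
Fix integers $\kappa\ge2$ and $k\ge1$, and a number $\beta>0$. There are constants $n_0,\omega$ and a randomized algorithm with the following property. Let $n\ge n_0$ and $\rho,\epsilon,\eta\in(0,1/2]$. Take any $\beta$-regular mixture on any binary trees with $n$ leaves, all of whose weights are at least $n^{-k}$, and let $P$ be its $\rho$-perturbation. Given $\rho,\epsilon,\eta$ and sites from $P$, the algorithm returns an $\epsilon$-reconstruction of $P$ with probability at least $1-\eta$. The number of sites and the running time are at most
\[
\left(\frac{n}{\rho\,\epsilon\,\eta}\right)^{\omega}.
\]
\end{theorem}

The probability is over the perturbation, the sites and the choices of the algorithm. The number of classes is not part of the input and may be as large as $n^k$. The next statement says that the algorithm works on most of any small cube of regular parameters. Each model is given its usual free coordinates.

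\begin{corollary}\label{cor:models}
Let $\mu$ be one of JC, K2P, K3P, SSM and GMM. Fix binary trees $T_1,\dots,T_r$ and weights at least $n^{-k}$. Draw the parameters of the $r$ classes uniformly from a cube of side $\rho$ that consists of $\beta$-regular parameters of $\mu$. Then the conclusion of Theorem \ref{thm:main} holds for the resulting mixture, with larger constants $n_0$ and $\omega$.
\end{corollary}

Some genericity assumption is necessary. A single class is the average of two classes that differ only in the length of one pendant edge, so even $r$ is not determined in general. The exponent $\omega$ must grow with $k$, since a class of weight $n^{-k}$ has to be sampled. Our exponent is very large, and we do not propose the algorithm for practical use.

Throughout, $w=n^{-k}$ and $n$ is sufficiently large. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on $\kappa,\beta,k$. After decreasing $\beta$ by the factor $2^{\kappa-1}$, we may assume that all perturbed mixtures are $\beta$-regular. We use only that the $t_{i,a}$ are independent and uniform on intervals of length $\rho$ in $[1/2,1]$.

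\section{Markov models on trees}\label{sec:trees}

In this section we fix one $\beta$-regular model on a tree $T$. We recall why its small marginals suffice for reconstruction, and then describe the local pieces of $T$ that the rest of the paper uses.

Every vertex takes every state with probability at least $\beta$. Reversing an edge by Bayes' rule therefore gives a matrix with entries at least $\beta^2$ and absolute determinant at least $\beta^{\kappa+1}$. An edge matrix can be written as $\kappa\beta J+(1-\kappa\beta)M'$ with $M'$ stochastic, so its absolute determinant is at most $1-\beta$. Write $M^{uv}$ for the transition matrix from a vertex $u$ to a vertex $v$. For leaves $a,b$, let $D_{ab}$ be the absolute determinant of the joint distribution of $X_a$ and $X_b$. With distance measured in edges,
\begin{equation}\label{eq:det}
\beta^{\kappa+\dist(a,b)}\le D_{ab}\le(1-\beta)^{\dist(a,b)}.
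\end{equation}

The following lemma is a standard combination of ideas from \cite{Chang,ESSW,MR06,Steel}.

\begin{lemma}\label{lem:single}
There is a constant $c$ such that, from the distributions of all triples of leaves given to accuracy $(\epsilon/n)^c$, one can compute $T$, and its parameters to accuracy $\epsilon$ up to relabeling internal states, in time $(n/\epsilon)^{O(1)}$.
\end{lemma}

\begin{proof}
From any internal vertex, in any direction, there is a leaf within distance $\log_2n+1$. A \emph{short quartet} consists of a nearest leaf in each of the four subtrees around an internal edge. By the dyadic closure theorem of \cite{ESSW}, $T$ can be computed in polynomial time from any set of its quartet splits that includes those of the short quartets.

If a quartet has split $ab|a'b'$ and its internal path has ends $u,v$, then
\[
\frac{D_{aa'}D_{bb'}}{D_{ab}D_{a'b'}}=\frac{D_{ab'}D_{ba'}}{D_{ab}D_{a'b'}}=|\det M^{uv}\det M^{vu}|\le1-\beta .
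\]
By \eqref{eq:det}, the determinants in a short quartet are at least $n^{-c_1}$ for some constant $c_1$. Keep the quartets whose six estimated determinants are at least $n^{-c_1}/2$. For large $c$, the displayed inequality identifies all their splits correctly. This gives $T$.

At each internal vertex $v$ choose a nearest leaf in each direction, breaking ties by label. The distribution of these three leaves is parametrized by the distribution at $v$ and three stochastic matrices. Let $\Delta$ be the product of the probabilities at $v$ and the three absolute determinants. When $\Delta\ne0$, Kruskal's theorem \cite{Kruskal} shows that the parameters are unique up to relabeling the states at $v$. The {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} states that $|g|^{m}=O(|f|)$ for some $m$, whenever $f,g$ are continuous semialgebraic functions on a compact set and $g$ vanishes wherever $f$ does. Apply it to pairs of parameter points, with $f$ the distance between their distributions, and $g$ equal to $\Delta$ at the first point times their distance up to relabeling. The true parameters have $\Delta\ge n^{-O(1)}$, so a grid search recovers them to any prescribed inverse polynomial accuracy.

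This gives the pendant matrices. For an internal edge $uv$, the leaf $b$ chosen at $u$ in the direction of $v$ is also chosen at $v$, and $M^{uv}=M^{ub}(M^{vb})^{-1}$.
\end{proof}

\begin{definition}
A \emph{$p$-segment} of $T$ is a path $v_0,v_1,\dots,v_{p+1}$ such that the subtree hanging off the path at each of $v_1,\dots,v_p$ has at most $2^{p+1}$ leaves. The set of all these leaves is the \emph{block} of the segment. We choose a \emph{representative} leaf $a_s$ in the subtree at $v_s$. Segments are called \emph{disjoint} if their blocks are disjoint.
\end{definition}

Given $X_{v_1}$ and $X_{v_p}$, the block is independent of all other leaves.

\begin{lemma}\label{lem:segments}
For fixed $p\ge4$ and large $n$, the tree $T$ has at least $n/(p2^{p+3})$ disjoint $p$-segments.
\end{lemma}

\begin{proof}
Let $b=2^p$, and direct $T$ away from the leaf $n$. Call an internal vertex heavy if it has more than $b$ leaves below it. Suppose that $h$ heavy vertices have no heavy child. Their clades are disjoint and have between $b+1$ and $2b$ leaves. Each contains a downward path through $p$ internal vertices, and so contains the block of a $p$-segment. We are done if $h\ge n/(8bp)$.

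Otherwise, at least $(n-1-2bh)/b\ge n/(2b)$ vertices have exactly one heavy child. They form at most $2h$ downward paths, and any $p$ consecutive vertices of such a path give a segment. This yields at least $n/(2bp)-2h\ge n/(4bp)$ disjoint segments.
\end{proof}

A \emph{chain of length $p$} is a Markov chain $Y_1,\dots,Y_p$ on $[\kappa]$ together with outputs $O_1,\dots,O_p$, where $O_s$ is obtained from $Y_s$ by an independent transition. Every $p$-segment gives a chain, with $Y_s=X_{v_s}$ and $O_s=X_{a_s}$. There is a constant $\beta_p>0$ such that all $2p-1$ matrices of such a chain have entries and absolute determinants at least $2\beta_p$. We call any chain \emph{regular} if it satisfies these bounds with $\beta_p$.

Inverting the output matrices of a regular chain gives bounded functions $e_{s,y}$ with
\begin{equation}\label{eq:pin}
\E[e_{s,y}(O_s)\mid Y_s]=1[Y_s=y].
\end{equation}
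In an expectation that does not otherwise involve $O_s$, the factor $e_{s,y}(O_s)$ can thus be replaced by the indicator of $Y_s=y$.

\begin{definition}
The \emph{span} of a regular chain is the subspace $Z\subset(\rr^\kappa)^{\otimes p}$ spanned by the conditional distributions of $(O_1,\dots,O_p)$ given the values of $(Y_1,Y_p)$. The span of a segment is the span of its chain. Let $\cZ_p$ be the set of spans of all regular chains of length $p$.
\end{definition}

By \eqref{eq:pin}, the $\kappa^2$ conditional distributions are linearly independent. Hence the orthogonal projection onto $Z$ is a smooth rational function of the matrices of the chain, and $\cZ_p$ is compact and semialgebraic.

The next lemma gives an unbiased estimator of one perturbation parameter that remains unbiased after conditioning on the rest of the tree.

\begin{lemma}\label{lem:phi}
Take a regular chain of length $4$, and pass its second output through the additional transition $\Theta(t)$. There is a function $\phi$ of the four outputs, bounded by a constant and not depending on $t$, such that $\E[\phi\mid Y_1,Y_4]=t$.
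\end{lemma}

\begin{proof}
Condition on $(Y_1,Y_4)=\sigma$. The joint distribution of $Y_2,Y_3$ is their transition matrix multiplied on both sides by positive diagonal matrices. The joint distribution of $O_2,O_3$ is therefore $\Theta(t)L_\sigma$, where $L_\sigma$ does not depend on $t$ and has bounded inverse. Since $\Theta(t)$ has trace $1+(\kappa-1)t$, the function
\[
g_\sigma(x,y)=\frac{L_\sigma^{-1}(y,x)-1}{\kappa-1}
\]
has conditional mean $t$. By \eqref{eq:pin} we may take
$\phi=\sum_\sigma e_{1,\sigma_1}(O_1)\,g_\sigma(O_2,O_3)\,e_{4,\sigma_2}(O_4)$.
\end{proof}

\section{Tensors and Flattenings}\label{sec:flat}

We now set up notation for low order marginals and bound the rank of the flattenings that we need.

A \emph{monomial} of degree $d$ on a set $A$ of leaves is the indicator that $d$ specified leaves of $A$ have specified states. The constant $1$ is the monomial of degree zero. A \emph{polynomial} $F$ is a formal linear combination of monomials, and $\|F\|$ is the sum of the absolute values of its coefficients. For a tuple $C$ of distinct leaves and a polynomial $H$ on the remaining leaves, let $\E[H;C]$ be the tensor with entries
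\[
\E[H;C]_x=\E\big[H\cdot1[X_C=x]\big],\qquad x\in[\kappa]^{C}.
\]
Tensors carry the Euclidean norm. For a mixture, $\E_i$ denotes expectation in class $i$, so that $\E=\sum_i\pi_i\E_i$.

\begin{lemma}\label{lem:rank}
Consider a Markov model on one binary tree, and let $S$ be a set of at least two leaves. The tensors $\E[H;S]$, where $H$ ranges over the polynomials of degree at most $d$ on $[n]\setminus S$, span a space of dimension at most $(2\kappa^2|S|)^d$.
\end{lemma}

\begin{proof}
The subtree spanned by $S$ subdivides a binary tree $T|_S$ with fewer than $2|S|$ edges. Every other leaf hangs from the interior of one of these edges. Let $H$ be a monomial, and sum over the states of all vertices other than those of $T|_S$. This expresses $\E[H;S]$ as a multilinear function of one $\kappa\times\kappa$ matrix for each edge of $T|_S$, with the root distribution absorbed into one of them. All but at most $d$ of the matrices are the same as for $H=1$. There are at most $(2|S|)^d$ ways to choose the edges on which they may differ, and each choice contributes dimension at most $\kappa^{2d}$.
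\end{proof}

Equivalently, the bilinear form $\E[HH']$ has rank at most $(2\kappa^2|S|)^d$, for $H$ as in the lemma and $H'$ an arbitrary function on $S$. The bound depends neither on $n$ nor on how $S$ sits in the tree.

\section{A General Theorem on Reconstruction of Phylogenetic Mixtures}\label{sec:general}

This section contains the main algorithm. It uses an auxiliary combinatorial structure, called a frame, and it succeeds on every mixture that has two explicit properties. Define
\[
k_0=26k+1,\qquad q_1=2(k+k_0)+1,\qquad q_2=9(k+4q_1)+1 .
\]
Choose a multiple $p$ of $4$ so large that
\begin{equation}\label{eq:p}
2^{p/4-1}>(\kappa^4D)^2,\qquad\text{where } D=(4\kappa^2p)^{4q_2}.
\end{equation}

\begin{definition}
A \emph{frame} for $T_1,\dots,T_r$ is a set $B$ of leaves and a family $\cA$ of subsets of $[n]\setminus B$ such that:
\begin{enumerate}
\item $|\cA|\le n^{k_0}$, and every $A\in\cA$ has at most $n^{1/8}$ leaves;
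\item every $T_i$ has at least $n/\log n$ disjoint $4$-segments with blocks in $B$, and at least $n/\log n$ disjoint $p$-segments with blocks in $[n]\setminus B$;
\item for every $i$, some $A_i\in\cA$ contains the blocks of at least $n^{1/9}$ disjoint $4$-segments of $T_i$.
\end{enumerate}
\end{definition}

The algorithm receives $B$ and $\cA$. It is not told the segments or the sets $A_i$.

\begin{definition}
A mixture has the \emph{Isolation Property} $IP(R)$ for a frame if, for each class $i$ and each set $S$ of at most $2p$ leaves, there are polynomials $G_{i,S}$ and $F_{i,S}$ of norm at most $R$ such that:
\begin{enumerate}
\item $G_{i,S}$ has degree at most $4q_1$ on $B\setminus S$, and
\[
\E[G_{i,S}H]=\pi_i\E_i[H]
\]
for every $A\in\cA$ and every function $H$ on $A\cup S$;
\item $F_{i,S}$ has degree at most $4q_2$ on $A_i\setminus S$, and
\[
\E[F_{i,S}GH]=\pi_i\E_i[GH]
\]
for every $G$ of degree at most $4q_1$ on $B$ and every function $H$ on $S$.
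\end{enumerate}
\end{definition}

Let $C$ be a $p$-tuple of distinct leaves, $U$ a set of at most $p$ other leaves, and $h$ a monomial on $U$. Define
\[
V_i(C,U,h)=\big\{\E_i[Fh;C] : F\text{ of degree at most }4q_2\text{ on }[n]\setminus(C\cup U)\big\}.
\]
By Lemma \ref{lem:rank}, applied to $C\cup U$, this space has dimension at most $D$.

\begin{definition}
Let $Z\in\cZ_p$. Class $i$ \emph{owns} $(C,Z)$ if some space $V_i(C,U,h)$ contains a unit vector within distance $1/R$ of $Z$. The mixture has the \emph{Uniform No Shuffling Property} $NS(R)$ if every pair $(C,Z)$ has at most one owner.
\end{definition}

It is important that this property covers every $Z\in\cZ_p$. The algorithm tries many spaces $Z$, and a wrong guess must not be able to combine pieces of two classes.

\begin{theorem}\label{thm:general}
Let $R\ge n^k$. Suppose that we are given a frame for a $\beta$-regular mixture that has weights at least $w$ and satisfies $IP(R)$ and $NS(R)$. Using $(R/\epsilon)^{O(1)}$ sites and time, we can compute, with probability at least $0.99$, the number $r$ and all the numbers $\pi_i\E_i[h]$ to accuracy $\epsilon$, where $h$ ranges over the monomials of degree at most three. The classes are numbered in the same way for all $h$.
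\end{theorem}

We describe the algorithm and prove the theorem through two lemmas. Let $\tau=(\epsilon/R)^c$ for a large constant $c$. Call a quantity \emph{negligible} if it is at most $R^{O(1)}\tau$, with an exponent that does not depend on $c$. We take $c$ so large that every negligible quantity below is less than $\sqrt\tau$, and $\sqrt\tau\le(\epsilon/R)^3$.

Let $\hE$ be the empirical mean over $O(\tau^{-4}\log n)$ sites. With probability at least $0.99$, it is within $\tau^2$ of $\E$ on all monomials of degree at most $4q_1+4q_2+2p$. We assume this from now on. By placing a grid on the matrices of a chain, we compute a subset of $\cZ_p$ of size $\tau^{-O(1)}$ that approximates the span of every $p$-segment to within $\tau^2$, in the operator norm of the projections.

A \emph{label} is a quadruple $g=(A,\bar C,C,Z)$. Here $A\in\cA$, the set $\bar C$ consists of at most $p2^{p+1}$ leaves outside $A\cup B$, the $p$-tuple $C$ consists of distinct leaves of $\bar C$, and $Z$ belongs to the grid. There are $\tau^{-O(1)}$ labels. A set $U$ is \emph{admissible} for $g$ if $|U|\le p$ and $U\cap\bar C=\emptyset$.

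For admissible $U$, let $\cS(g,U)$ be the set of polynomials $F$ of degree at most $4q_2$ on $A\setminus U$ such that $\|F\|\le R$ and
\begin{equation}\label{eq:label}
\big\|\Pi_{Z^\perp}\hE[FGh;C]\big\|_\infty\le\tau
\end{equation}
for all monomials $G$ of degree at most $4q_1$ on $B\setminus U$ and all monomials $h$ on $U$. Here $\Pi_{Z^\perp}$ is the orthogonal projection onto $Z^\perp$. This set is described by a linear program of polynomial size.

Call $g$ \emph{active} if, for every admissible $U$, some $F^{g,U}\in\cS(g,U)$ satisfies $\hE[F^{g,U}]\ge w/2$. The algorithm computes the active labels and such polynomials.

For the analysis, call $g$ \emph{genuine for class $i$} if $A=A_i$, if $\bar C$ and $C$ are the block and representatives of a $p$-segment of $T_i$, and if $Z$ is within $\tau^2$ of the span of that segment.

\begin{lemma}\label{lem:labels}
Labels have the following properties.
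\begin{enumerate}
\item If $g$ is genuine for class $i$, then $F_{i,C\cup U}\in\cS(g,U)$ for all admissible $U$. Moreover $g$ is active, and $i$ owns $(C,Z)$.
\item If $g$ is active, then $(C,Z)$ has exactly one owner, denoted $i(g)$. For $F\in\cS(g,U)$, a monomial $h$ on $U$, and $j\ne i(g)$, the number $\E_j[Fh]$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By the Isolation Property, $\E[F_{i,C\cup U}Gh;C]=\pi_i\E_i[Gh;C]$. The monomial $Gh$ involves no leaf of the block, so this tensor lies in the span of the segment. The errors from sampling and from the grid are $O(R\tau^2)$, which gives \eqref{eq:label}. Also $\E[F_{i,C\cup U}]=\pi_i\ge w$, so $g$ is active. Finally, $\E_i[1;C]$ is a nonzero vector in both $V_i(C,\emptyset,1)$ and the span of the segment.

(2) Let $j$ be a class that does not own $(C,Z)$. Combine the inequalities \eqref{eq:label} using the coefficients of $G_{j,C\cup U}$. By the Isolation Property,
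\[
\E[F\,G_{j,C\cup U}\,h;C]=\pi_j\E_j[Fh;C],
\]
so $\E_j[Fh;C]$ is at negligible distance from $Z$. This tensor belongs to $V_j(C,U,h)$, so its norm is at most $R$ times that distance. Summing its entries shows that $\E_j[Fh]$ is negligible. If there were no owner, $\hE[F^{g,\emptyset}]$ would be negligible, contrary to activity. The owner is unique by $NS(R)$.
\end{proof}

Next the algorithm forms a graph on the active labels. It joins $g=(A,\bar C,C,Z)$ to $g'=(A',\bar C',C',Z')$ if $C'$ is admissible for $g$ and $\hE[F^{g,C'};C']$ is within $\sqrt\tau$ of $Z'$. Directions of edges are ignored.

\begin{lemma}\label{lem:components}
The connected components of this graph are the $r$ sets $\Gamma_i=\{g: i(g)=i\}$.
\end{lemma}

\begin{proof}
Let $i=i(g)$ and let $C'$ be admissible for $g$. By Lemma \ref{lem:labels}, the tensor $\hE[F^{g,C'};C']$ differs negligibly from
\[
v=\pi_i\E_i[F^{g,C'};C']\in V_i(C',\emptyset,1).
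\]
The entries of $v$ sum to at least $w/3$, so $\|v\|=\Omega(w)$. If $g$ is joined to $g'$, then $v/\|v\|$ is within $O(\sqrt\tau/w)\le1/R$ of $Z'$. Hence $i(g')=i$.

Conversely, suppose that $g'$ is genuine for class $i$ and its block avoids $A\cup\bar C$. Then $v$ lies in the span of its segment, so $g$ is joined to $g'$. The frame provides $n/\log n$ disjoint $p$-segments of $T_i$ outside $B$. Given two labels in $\Gamma_i$, only $O(n^{1/8})$ of these blocks meet $A_i$ or the sets $A\cup\bar C$ of the two labels. So the two labels have a common genuine neighbor. The same count shows that genuine labels exist, so $\Gamma_i$ is nonempty.
\end{proof}

At this point we know $r$, and every solution $F$ involves essentially one class. However, $\E_i[Fh]$ need not be proportional to $\E_i[h]$, because $F$ can bias the hidden states. We remove this bias by requiring the pieces to add up to the observed distribution.

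\begin{proof}[Proof of Theorem \ref{thm:general}]
Fix a set $U$ of at most three leaves. For each $i$, let $\mathcal K_i$ be the convex hull of the sets $\cS(g,U)$, over all $g\in\Gamma_i$ for which $U$ is admissible. Find $F_1\in\mathcal K_1,\dots,F_r\in\mathcal K_r$ such that
\begin{equation}\label{eq:sum}
\big|\hE[(F_1+\dots+F_r-1)Gh]\big|\le\tau
\end{equation}
for all monomials $G$ of degree at most $4q_1$ on $B\setminus U$ and $h$ on $U$. This is a linear program of polynomial size: introduce one convex coefficient for each $g$, and scale the constraints of $\cS(g,U)$ by that coefficient.

The program is feasible. Each class has a genuine label whose block avoids $U$. For $F_i=F_{i,C\cup U}$, with $C$ taken from that label, we have $\sum_i\E[F_iGh]=\sum_i\pi_i\E_i[Gh]=\E[Gh]$.

Now take any solution, and combine the inequalities \eqref{eq:sum} using the coefficients of $G_{i,U}$. Every $F_j$ is a sum of polynomials on members of $\cA$. The Isolation Property therefore shows that
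\[
\sum_{j=1}^r\pi_i\E_i[F_jh]-\pi_i\E_i[h]
\]
is negligible. By Lemma \ref{lem:labels} and convexity, the terms with $j\ne i$ are negligible, and $\pi_i\E_i[F_ih]$ differs negligibly from $\hE[F_ih]$. The algorithm returns $\hE[F_ih]$ as its estimate of $\pi_i\E_i[h]$. The components $\Gamma_i$ do not depend on $U$, so the numbering is consistent.
\end{proof}

\section{The Isolation Property}\label{sec:isolation}

We show that a perturbed mixture has the Isolation Property. A dimension count produces a polynomial that annihilates all classes but one. The perturbation ensures that it does not also annihilate that one.

\begin{lemma}\label{lem:smallball}
Let $f$ be a multilinear polynomial of degree $q$ in which some term of degree $q$ has coefficient $\pm1$. If its variables are independent and uniform on intervals of length $\rho$, then $\Pr(|f|<\lambda^q)\le2q\lambda/\rho$ for all $\lambda>0$.
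\end{lemma}

\begin{proof}
Use induction on $q$, the case $q=0$ being trivial. Write $f=tf_1+f_0$, where $t$ is a variable in the given term. Then $|f_1|\ge\lambda^{q-1}$ except with probability $2(q-1)\lambda/\rho$. When this holds, the condition $|f|<\lambda^q$ confines $t$ to an interval of length $2\lambda$.
\end{proof}

\begin{prop}\label{prop:IP}
Fix a frame for $T_1,\dots,T_r$, where $r\le n^k$. With probability at least $1-\eta$, the perturbed mixture satisfies $IP(R)$ with $R=(n/(\rho\eta))^{O(1)}$.
\end{prop}

\begin{proof}
Fix $i$ and $S$. Both polynomials come from the following construction. Take $m$ disjoint $4$-segments of $T_i$ and a fixed set $\mathcal H$ of functions of the leaves outside their blocks. Let $t_s$ be the perturbation parameter of class $i$ at the second representative of segment $s$. Condition on all other perturbation parameters.

Lemma \ref{lem:phi} gives polynomials $\phi_s$ of degree $4$ and bounded norm that do not depend on $t_1,\dots,t_m$. In class $i$, the conditional mean of $\phi_s$ given all leaves outside its block is $t_s$. For coefficients $c_Q$ indexed by the $q$-element subsets of $[m]$, put
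\[
\Phi=\sum_Qc_Q\prod_{s\in Q}\phi_s,\qquad f(t)=\sum_Qc_Q\prod_{s\in Q}t_s .
\]
Removing one factor at a time gives $\E_i[\Phi H]=f(t)\E_i[H]$ for all $H\in\mathcal H$.

Suppose that the linear system
\begin{equation}\label{eq:kill}
\E_j[\Phi H]=0\qquad(j\ne i,\ H\in\mathcal H)
\end{equation}
has rank less than $\binom mq$. It does not involve $t_1,\dots,t_m$, so we may fix a solution with $\max|c_Q|=1$ that does not depend on them. By Lemma \ref{lem:smallball}, except with probability $\zeta$, the polynomial $\Phi/f(t)$ has norm $O((n/(\rho\zeta))^q)$. It satisfies $\E[\Phi H]/f(t)=\pi_i\E_i[H]$ for all $H\in\mathcal H$.

For $G_{i,S}$, take $q=q_1$ and the segments in $B$ whose blocks avoid $S$, so that $m\ge n/\log n-2p$. Let $\mathcal H$ consist of the functions on the sets $A\cup S$ with $A\in\cA$. By Lemma \ref{lem:rank}, the rank of \eqref{eq:kill} is at most
\[
r|\cA|\big(2\kappa^2(n^{1/8}+2p)\big)^{4q_1}=O\big(n^{k+k_0+q_1/2}\big)=O\big(n^{q_1-1/2}\big),
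\]
which is less than $\binom m{q_1}$.

For $F_{i,S}$, take $q=q_2$ and the segments in $A_i$ whose blocks avoid $S$, so that $m\ge n^{1/9}-2p$. Let $\mathcal H$ consist of the products of a monomial of degree at most $4q_1$ on $B$ and a monomial on $S$. Then \eqref{eq:kill} has $O(n^{k+4q_1})$ equations. This is less than $\binom m{q_2}$, because $q_2/9>k+4q_1$.

A union bound over the $n^{O(1)}$ choices of $i$ and $S$ completes the proof.
\end{proof}

\section{The Uniform No Shuffling Property}\label{sec:noshuffle}

We must show that no span of a regular chain comes close to the spaces of two different classes. The span may depend on the perturbation, so we look for an obstruction that does not refer to it. For $t\in\rr^p$, let $\Lambda_t=\Theta(t_1)\otimes\dots\otimes\Theta(t_p)$. We use the same notation for subsets of the $p$ positions.

Decompose $\rr^\kappa$ into the constant vectors and the vectors with sum zero. A tensor then decomposes into \emph{components}, indexed by the set $Q$ of positions at which the second summand is taken. The map $\Lambda_t$ multiplies component $Q$ by $t^Q=\prod_{s\in Q}t_s$. Call positions $1,2,p-1,p$ \emph{outer}, and the others \emph{inner}.

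\begin{lemma}\label{lem:core}
For every $Z\in\cZ_p$ there is a tensor $u_Z$ on the inner positions such that:
\begin{enumerate}
\item every nonzero $z\in Z$ can be contracted with a function of the outer positions to give $u_Z$;
\item $u_Z$ has at least $2^{p/4-1}$ nonzero components.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a regular chain with span $Z$. Let $u_Z$ be the distribution of its inner outputs given $Y_2=Y_{p-1}=1$.

Write $z$ as a combination, with coefficients $c_\sigma$, of the distributions given $(Y_1,Y_p)=\sigma$. Choose $\sigma$ with $c_\sigma\ne0$. By \eqref{eq:pin} and the Markov property, contracting $z$ with $e_{1,\sigma_1}e_{2,1}e_{p-1,1}e_{p,\sigma_2}$ gives
\[
c_\sigma\Pr\big(Y_2=Y_{p-1}=1\mid (Y_1,Y_p)=\sigma\big)\,u_Z .
\]
The probability is positive, which proves (1).

Divide the inner positions into $p/4-1$ consecutive groups of four. Apply $\Theta(t_s)$ to $u_Z$ at the second position of group $s$, for each $s$. Pairing the result with products of the functions of Lemma \ref{lem:phi} gives all the squarefree monomials in the $t_s$. These are linearly independent. So the tensors $\Lambda_tu_Z$ span a space of dimension at least $2^{p/4-1}$. That space lies in the span of the components of $u_Z$, which proves (2).
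\end{proof}

For subspaces $V,V'\subset(\rr^\kappa)^{\otimes p}$ of dimension at most $D$, let $\mathcal B(V,V',\delta)$ be the set of $t\in[1/2,1]^p$ with the following property: some $Z\in\cZ_p$ is within distance $\delta$ of both a unit vector of $\Lambda_tV$ and a unit vector of $V'$.

\begin{lemma}\label{lem:exact}
The set $\mathcal B(V,V',0)$ has empty interior.
\end{lemma}

\begin{proof}
Let $W$ and $W'$ be the spans of all contractions of $V$ and $V'$ at the outer positions. Both have dimension at most $\kappa^4D$. Consider the linear system
\[
\Lambda_tu=u',\qquad u\in W,\ u'\in W'.
\]
If $t\in\mathcal B(V,V',0)$, then Lemma \ref{lem:core} gives a solution with $u'=u_Z$, and so with at least $2^{p/4-1}$ nonzero components.

Suppose that $\mathcal B(V,V',0)$ has interior points. Then it contains a point at which the system has its maximal rank. By Cramer's rule, a nonzero multiple of the solution at that point extends to a solution $(u(t),u'(t))$ that is polynomial in $t$. At least $2^{p/4-1}$ components of $u(t)$ are not identically zero.

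Fix a monomial order. As $\ell$ ranges over the linear functionals, the polynomials $\ell(u(t))$ form a space of dimension at most $\kappa^4D$. They therefore have at most $\kappa^4D$ distinct leading monomials. The same holds for the polynomials $\ell(u'(t))$. For each nonzero component $Q$, choose $\ell$ that depends only on that component and has $\ell(u(t))\ne0$. Then
\[
\ell(u'(t))=t^Q\ell(u(t)),
\]
so $t^Q$ is the ratio of a leading monomial of the second kind to one of the first kind. There are at most $(\kappa^4D)^2$ such ratios, contradicting \eqref{eq:p}.
\end{proof}

Since $p$ is a constant, compactness makes this statement quantitative.

\begin{lemma}\label{lem:volume}
There is a constant $\alpha_0>0$ such that $\mathcal B(V,V',\delta)$ has volume $O(\delta^{\alpha_0})$, uniformly in $V$ and $V'$.
\end{lemma}

\begin{proof}
Represent subspaces by their orthogonal projections. The condition $t\in\mathcal B(V,V',\delta)$ is semialgebraic and closed in $(t,V,V',\delta)$, because $\cZ_p$ is compact and semialgebraic.

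Let $s(\delta)$ be the supremum of the sides of axis-parallel cubes contained in some $\mathcal B(V,V',\delta)$, or zero if there are none. Then $s(\delta)\to0$ as $\delta\to0$. Otherwise a convergent subsequence of cubes and subspaces would give an open cube in some $\mathcal B(V,V',0)$, contrary to Lemma \ref{lem:exact}. A semialgebraic function of one variable that tends to zero at zero is bounded by a positive power \cite[Section 2.6]{BCR}. Thus $s(\delta)=O(\delta^{\alpha_0})$.

Let $s>s(\delta)$ and $\mathcal B_0=\mathcal B(V,V',\delta)$. For $j=1,\dots,p$, let $\mathcal B_j$ be the set of points from which the segment of length $s$ in the $j$th coordinate direction lies in $\mathcal B_{j-1}$. These sets belong to fixed semialgebraic families, so each meets every line in $O(1)$ intervals. Hence $\mathcal B_{j-1}\setminus\mathcal B_j$ has volume $O(s)$. Since $\mathcal B_p$ is empty, $\mathcal B_0$ has volume $O(s)$.
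\end{proof}

\begin{prop}\label{prop:NS}
If $r\le n^k$, then with probability at least $1-\eta$ the perturbed mixture satisfies $NS(R)$ with $R=(n/(\rho\eta))^{O(1)}$.
\end{prop}

\begin{proof}
Fix $C$, classes $i\ne j$, and pairs $(U,h)$ and $(U',h')$. Condition on all perturbation parameters except $t=(t_{i,a})_{a\in C}$. Then $V_i(C,U,h)=\Lambda_tV$ for a fixed space $V$, and $V'=V_j(C,U',h')$ is fixed. By Lemma \ref{lem:volume}, the probability that $t\in\mathcal B(V,V',1/R)$ is $O(\rho^{-p}R^{-\alpha_0})$. Take a union bound over the $n^{O(1)}$ choices.
\end{proof}

\section{Finding a Frame}\label{sec:frame}

It remains to find small sets of leaves that contain many blocks of each tree. A random set of $n^{1/8}$ leaves typically contains none, so we first learn roughly which leaves are close together. This step does not use the perturbation and does not try to distinguish similar classes. Averages over disjoint pairs of leaves are used as in \cite{MR12}. Filtering by higher moments is inspired by \cite{DKS,HL,KSS}.

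A \emph{test} $s$ is an event that depends on two specified leaves. For sites $x,x'$, put $\psi_s(x,x')=1_s(x)-1_s(x')$. Fix a constant $\gamma>0$ and an even constant $m$. A probability distribution $y$ on $m$-tuples of tests is \emph{spread} if, for each coordinate and each leaf, the conditional probability that this coordinate uses this leaf, given the other coordinates, is at most $1/(\gamma n)$. These are linear inequalities in $y$. Define
\[
K_y(x,x')=\sum_{s_1,\dots,s_m}y(s_1,\dots,s_m)\prod_{j=1}^m\psi_{s_j}(x,x').
\]

\begin{lemma}\label{lem:moment}
There is $\alpha>0$, depending only on $\beta$, such that the following holds. If $X,X'$ are independent sites from one $\beta$-regular tree model and $y$ is spread, then $|\E K_y(X,X')|=O(n^{-\alpha m})$. The implied constant may depend on $m$ and $\gamma$.
\end{lemma}

\begin{proof}
The pairs $Y_v=(X_v,X'_v)$ form a Markov random field on the tree, with edge factors in $[\beta^2,1]$. Condition on the values at any set of vertices, and direct the tree away from another vertex $v$. Each resulting transition kernel has the form
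\[
\frac{W(a,b)H(b)}{\sum_{b'}W(a,b')H(b')}\ \ge\ \beta^2\frac{H(b)}{\sum_{b'}H(b')},
\]
where $W$ is an edge factor and $H\ge0$. Copies started from different values at $v$ can therefore be coupled so that a disagreement crosses each edge with probability at most $1-\beta^2$. Suppose that every vertex of a set $S$ has distance at least $\ell$ from the two leaves of $s$. Changing the values on $S$ one at a time, and using $\E\psi_s=0$, gives
\begin{equation}\label{eq:decay}
|\E[\psi_s\mid Y_S]|\le4|S|(1-\beta^2)^\ell .
\end{equation}

Let $\ell=\lfloor\log_{16}n\rfloor$. Call two tests close if they use leaves at distance less than $2\ell$. Call a test in a tuple isolated if it is close to no other. At most $4^\ell\le\sqrt n$ leaves are within distance $2\ell$ of a given leaf. So, conditionally on the earlier tests, a test is close to one of them with probability $O(n^{-1/2})$. The same holds with later tests in place of earlier ones. If fewer than $m/2$ tests are isolated, then at least $m/4$ are close to an earlier test, or at least $m/4$ are close to a later one. Such tuples have total probability $O(n^{-m/8})$.

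Now take a tuple with at least $m/2$ isolated tests, and let $T'$ be the subtree spanned by its at most $2m$ leaves. Condition on $Y_v$ for all $v\in T'$ at distance at least $\ell$ from every isolated test. This determines the factors of the other tests and makes the isolated factors independent. The conditional mean of an isolated factor depends only on the vertices of $T'$ at distance exactly $\ell$ from its test, and there are at most $4m$ of these. By \eqref{eq:decay}, the expectation of the product is $O((1-\beta^2)^{\ell m/2})$.
\end{proof}

\begin{lemma}\label{lem:graphs}
Fix constants $\ell_0$ and $\gamma_0>0$. From $N=n^{26k}$ sites of a $\beta$-regular mixture with weights at least $w$, one can compute in polynomial time $N$ graphs on $[n]$ of bounded maximum degree such that the following holds with probability $1-o(1)$. For each $i$, one of the graphs joins every two leaves at distance at most $\ell_0$ in $T_i$, apart from pairs that meet an exceptional set of at most $\gamma_0n$ leaves.
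\end{lemma}

\begin{proof}
Put $c=\beta^{\kappa+\ell_0}$. Choose a constant $\theta>0$ such that changing a distribution on $[\kappa]^2$ by at most $5\theta$ in total variation changes its determinant by at most $c/4$. By \eqref{eq:det}, there is a constant $d_0$ such that, in each class, each leaf $a$ has at most $d_0$ partners $b$ with $D_{ab}\ge c/4$. Let $\gamma=\gamma_0/(2d_0+4)$, and choose an even $m$ with $\alpha m>12k$.

Write the sites as $x^1,\dots,x^N$, and let $I_i$ index those from class $i$. With probability $1-o(1)$, each $I_i$ has at least $wN/2$ elements, the frequency of each test in $I_i$ is within $\theta$ of its probability under $P_i$, and
\begin{equation}\label{eq:within}
\sum_{l,l'\in I_i}K_y(x^l,x^{l'})\le2w^{12}|I_i|^2\qquad\text{for all $i$ and all spread $y$.}
\end{equation}
For \eqref{eq:within}, apply the bounded differences inequality to each of the $n^{O(1)}$ tuples of tests. A deviation of $w^{12}$ in the average has probability $\exp(-\Omega(w^{24}|I_i|))=\exp(-\Omega(1/w))$. Then average over $y$ and use Lemma \ref{lem:moment}.

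Start with the set $\mathcal P=[N]^2$ of all ordered pairs. By linear programming, look for a spread $y$ such that
\[
K_y(x^l,x^{l'})\ge0\ \text{ for all }l,l',\qquad\sum_{(l,l')\in\mathcal P}K_y(x^l,x^{l'})\ge w^4N^2 .
\]
If there is one, delete from $\mathcal P$ the pairs with $K_y\ge w^4/2$, and repeat. Since $K_y\le1$, each round deletes at least $w^4N^2/2$ pairs, so there are at most $2w^{-4}$ rounds. By \eqref{eq:within}, each round deletes at most $4w^8N^2$ pairs within classes. In total, at most $8w^4N^2$ such pairs are deleted.

A \emph{matching} is a set of at least $\gamma n$ tests that use disjoint pairs of leaves. Let $f$ be the average of their indicators. Drawing $m$ tests independently and uniformly from the matching gives a spread $y$ with $K_y(x,x')=(f(x)-f(x'))^m\ge0$. Let $f_j$ be the average of $f$ over $I_j$. When the process stops, every matching satisfies
\begin{equation}\label{eq:stop}
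\sum_{(l,l')\in\mathcal P}\big(f(x^l)-f(x^{l'})\big)^m<w^4N^2,\qquad
\sum_{l\in I_j}\big(f(x^l)-f_j\big)^m\le2w^{12}|I_j| .
\end{equation}
The second inequality follows from \eqref{eq:within} and Jensen's inequality.

Fix $i$. Call a class $j$ \emph{far} if $|f_i-f_j|>3\theta$ for some matching. For that matching, every pair $(l,l')\in I_i\times I_j$ has one of
\[
|f(x^l)-f(x^{l'})|,\qquad|f(x^l)-f_i|,\qquad|f(x^{l'})-f_j|
\]
greater than $\theta$. By \eqref{eq:stop}, only $O(w^4N^2)$ of these pairs remain in $\mathcal P$. There are at most $1/w$ classes. Averaging over $l\in I_i$, we find $l$ such that the set $\mathcal N_l=\{l':(l,l')\in\mathcal P\}$ omits $O(w^2N)$ elements of $I_i$ and contains $O(w^2N)$ elements of far classes. In particular $|\mathcal N_l|\ge wN/4$.

For every matching, H\"older's inequality and \eqref{eq:stop} show that the average of $f$ over $\mathcal N_l$ differs from $f_i$ by at most
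\[
\big(2w^{12}N/|\mathcal N_l|\big)^{1/m}+3\theta+O(w)\le4\theta .
\]
It therefore differs from $\E_if$ by at most $5\theta$. Call a pair of leaves bad if its empirical distribution over $\mathcal N_l$ is more than $5\theta$ from its distribution in class $i$, in total variation. There cannot be $\gamma n$ disjoint bad pairs, since the events that witness this would form a matching. So a set $L$ of fewer than $2\gamma n$ leaves meets every bad pair.

For each $l\in[N]$, the algorithm forms the graph of pairs whose empirical distribution over $\mathcal N_l$ has absolute determinant at least $c/2$. It returns an edge-maximal subgraph of maximum degree at most $d_0+1$. Consider the index $l$ found above. Outside $L$, the first graph contains all pairs at distance at most $\ell_0$ in $T_i$ and has maximum degree at most $d_0$. If the subgraph omits one of these pairs, then an endpoint has degree $d_0+1$, and hence has a neighbor in $L$. At most $(d_0+1)|L|$ leaves have a neighbor in $L$ in the subgraph. Together with $L$, they form the required exceptional set.
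\end{proof}

\begin{prop}\label{prop:frame}
From $n^{26k}$ sites of a $\beta$-regular mixture with weights at least $w$, one can compute in polynomial time a pair $(B,\cA)$ that is a frame with probability $1-o(1)$.
\end{prop}

\begin{proof}
By Lemma \ref{lem:segments}, each tree has at least $n/512$ disjoint $4$-segments. Apply Lemma \ref{lem:graphs} with $\gamma_0=1/1024$ and with $\ell_0$ a bound on the diameter of their blocks. For each class, at least $n/1024$ of these blocks are cliques in one of the graphs.

Put each leaf in $B$ independently with probability $1/2$. Blocks have bounded size, so Lemma \ref{lem:segments} and Chernoff's inequality give condition (2) of a frame with probability $1-o(1)$. In the same way, $\Omega(n)$ of the cliques of each class avoid $B$.

Partition $[n]$ into $O(n^{7/8})$ parts, each so small that its closed neighborhood in each of the graphs has at most $n^{1/8}$ leaves. Let $\cA$ consist of these neighborhoods, with the leaves of $B$ removed. Then $|\cA|\le nN=n^{k_0}$. For each class, some part contains the first representatives of $\Omega(n^{1/8})$ of its cliques that avoid $B$. The corresponding member of $\cA$ contains those cliques, which gives condition (3).
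\end{proof}

We can now combine the pieces.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Divide $[1-\rho,1]$ into $n^{26k+3}$ equal intervals, and condition on the interval that contains each $t_{i,a}$. After renaming, we may assume that $\rho\le n^{-26k-3}$. This changes $1/\rho$ by a polynomial factor.

One run of the algorithm first computes $(B,\cA)$ by Proposition \ref{prop:frame}. It then applies Theorem \ref{thm:general} to fresh sites, with accuracy $\epsilon'=(\epsilon/n)^{c}$ for a large constant $c$. We take $R=(n/(\rho\eta))^{O(1)}$ so large that Propositions \ref{prop:IP} and \ref{prop:NS} each hold with failure probability at most $\eta/80$.

Proposition \ref{prop:IP} needs a frame that is independent of the perturbation $t$. Consider a modified run, in which the first $n^{26k}$ sites are drawn from the mixture with every $t_{i,a}$ at the right endpoint of its interval. For each $t$, this changes the distribution of those sites by at most $n^{26k}\cdot n\rho=o(1)$ in total variation. In the modified run, $(B,\cA)$ is independent of $t$.

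Let $b(t)$ be the probability, in the modified run, that $(B,\cA)$ is a frame but $IP(R)$ or $NS(R)$ fails. The mean of $b(t)$ is at most $\eta/40$. Hence $b(t)\le1/20$ outside a set of perturbations of probability at most $\eta/2$. For each $t$ outside that set, an actual run returns $r$ and the table of numbers $\pi_i\E_i[h]$, to accuracy $\epsilon'$, with probability at least $0.9$.

Perform $O(\log(1/\eta))$ independent runs. Except with probability $\eta/2$, more than half succeed. Select a run whose table agrees to within $2\epsilon'$, up to permuting the classes, with more than half of the tables. Agreement can be tested by bipartite matching. The selected run has the correct $r$ and accuracy $3\epsilon'$.

Taking $h=1$ gives the weights. Dividing by them gives the distribution of every triple of leaves in every class, to accuracy $O(\epsilon'/w)$. For large $c$, Lemma \ref{lem:single} now gives each tree and its parameters.
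\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:models}]
Let $\rho'=\eta\rho/n^{k+2}$. Draw the parameters from the cube, and then apply a $\rho'$-perturbation. Theorem \ref{thm:main} applies to the result, and we use it with failure probability $\eta/2$.

In each of the five models, the map $M\mapsto tM+(1-t)J$ is a homothety in the free coordinates of $M$. For $t\in[1-\rho',1]$, it changes the uniform distribution on a cube of side $\rho$ by $O(\rho'/\rho)$ in total variation. There are $rn\le n^{k+1}$ pendant edges. So the perturbation changes the distribution of all the parameters by $O(n^{k+1}\rho'/\rho)\le\eta/2$. The same algorithm therefore succeeds on the unperturbed parameters with probability at least $1-\eta$.
\end{proof}

\end{document}
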